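\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}

\begin{document}

\title{Minimax redundancy for stationary sources\\ with decaying canonical correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory of a reversible Markov chain is described by its eigenvalues. For a general stationary source this role is played by the canonical correlations $1=\sigma_1\ge\sigma_2\ge\cdots$ between the past and the future. This paper determines how they control the cost of universal compression. Consider all stationary sources on $k\ge4$ letters with $\sum_{i>r}\sigma_i^2\le\delta_r^2$ for every $r$, where $(\delta_r)$ is any nonincreasing sequence. We show that their average case minimax redundancy per symbol, at block length $n$, is
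\[
\min_{r\ge1}\Big\{\frac{kr^2}{n}+\min(\delta_1,1)\,\delta_r\Big\}
\]
up to factors $O(\log^2(2n/k))$, whenever this expression is at most one. No Markov, mixing or ergodicity assumption is added, and one (computationally inefficient) code attains the upper bound for all $(\delta_r)$. In particular, the decay $\sigma_i\le Ai^{-\beta}$ with $\beta>1/2$ gives the rate $(k/n)^{(2\beta-1)/(2\beta+3)}$, up to these factors. For first-order Markov chains the formula holds with $kr$ in place of $kr^2$.
\end{abstract}

\section{Introduction}

Universal codes approach the entropy rate of every stationary ergodic source, but they do so at no common speed~\cite{shields}. A bound at a finite sample size must therefore involve some measure of the complexity of the source. The classical measure is the number of parameters~\cite{davisson,rissanen}. It gives no information about a source that lies outside every small parametric family.

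Tatwawadi, Jiao and Weissman~\cite{tjw} took a spectral point of view. They classified reversible Markov chains on $k$ states by their relaxation time, and asked how many samples are needed for the redundancy to vanish. They found that the answer is of order $k^2$ as soon as the relaxation time may reach $1+(2+c)/\sqrt k$, against order $k$ for i.i.d.\ data. Beyond that point the relaxation time has no effect on the order of the sample size. Their hard instances suggest a reason. These are random matrices with about $k$ eigenvalues of size $k^{-1/2}$, so each eigenvalue is negligible while the sum of their squares is not. The relaxation time records only the largest one.

This suggests using the whole spectrum, and the spectrum does not require the Markov property. The absolute eigenvalues of a reversible chain are the canonical correlations between its past and its future, which make sense for general stationary sources.

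Redundancy rates for sources of unbounded memory are known under structural assumptions, for example for renewal processes~\cite{cs}, hidden Markov processes with finitely many states~\cite{hjiangw}, and chains satisfying continuity conditions~\cite{whs}. The closest general result is due to Sharan, Kakade, Liang and Valiant~\cite{sklv}. If the mutual information between past and future is $I$, then the best Markov approximation of order $\ell$ loses at most $I/\ell$ bits per symbol. This approach leads to a redundancy of order $\log k/\log n$ (see Appendix~\ref{app.existing}). For first-order chains, the bounds of~\cite{tjw} were extended to prediction in~\cite{hjanaw}. The estimation of low-rank transition matrices was studied under mixing or positivity conditions in~\cite{zw,zlwz}.

A source with only $r$ nonzero canonical correlations is an observable operator model~\cite{jaeger}, described by $k$ matrices of size $r\times r$. Such models can be learned under conditioning assumptions~\cite{hkz} or from conditional queries~\cite{lm}. A source that is only close to rank $r$ is harder to handle. Truncation can produce arbitrarily bad models~\cite{krs}, because errors are multiplied by long products of matrices. The stable truncation of matrix product states~\cite{vc} concerns amplitudes in $\ell_2$ and does not apply directly to probabilities. We ask:

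\begin{question}
How does the minimax redundancy of general stationary sources depend on the alphabet size and on the canonical correlations?
\end{question}

We answer this up to logarithmic factors, for every constraint on the tail sums $\sum_{i>r}\sigma_i^2$. The answer holds for $k\ge4$, in the range where the resulting rate is at most one.

\section{Preliminaries}

A \emph{source} $P$ is the law of a stationary process $(X_t)_{t\in\mathbb Z}$ on $\cX=[k]$, where $k\ge2$. We write $P(u)$ for the probability of a word $u$, and $P_n$ for the law of $X^n=(X_1,\dots,X_n)$. A uniquely decodable code with length function $L$ has redundancy
\[
r_n(L,P)=\frac1n\big(\E L(X^n)-H(X^n)\big).
\]

Let $P^-$ and $P^+$ be the laws of the past $X^-=(X_t)_{t\le0}$ and the future $X^+=(X_t)_{t\ge1}$. Suppose that $P$ has a square integrable density $\rho$ with respect to $P^-\otimes P^+$. Its Schmidt decomposition~\cite{lancaster} is
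\begin{equation}\label{eq.schmidt}
\rho(X^-,X^+)=\sum_{i\ge1}\sigma_i\,\phi_i(X^-)\,\psi_i(X^+),\qquad 1=\sigma_1\ge\sigma_2\ge\cdots\ge0,
\end{equation}
where $(\phi_i)$ and $(\psi_i)$ are orthonormal and $\phi_1=\psi_1=1$. When $\sigma_i=0$ we put $\phi_i=\psi_i=0$. The $\sigma_i$ are the \emph{canonical correlations}. They are the singular values of the operator $g\mapsto\E[g(X^+)\mid X^-]$. The \emph{spectral tail} is
\[
T_r(P)=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},
\]
and we set $T_r(P)=\infty$ if no such $\rho$ exists. By the Schmidt--Eckart--Young theorem, $T_r(P)$ is the $L^2(P^-\otimes P^+)$ distance from $\rho$ to the functions of rank at most $r$. By data processing, for all $s,t$,
\begin{equation}\label{eq.chi}
\sum_{u\in\cX^s,\,v\in\cX^t}\frac{P(uv)^2}{P(u)P(v)}\le\|\rho\|_2^2=1+T_1(P)^2 .
\end{equation}
In particular, adjacent blocks have mutual information at most $\log(1+T_1(P)^2)$.

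For a stationary Markov chain with kernel $K$ and marginal $\pi$ we have $\rho=K(X_0,X_1)/\pi(X_1)$, so $T_k=0$. If the chain is reversible, the $\sigma_i$ are the absolute values of its eigenvalues, and its relaxation time is $1/(1-\sigma_2)$.

A \emph{profile} is a nonincreasing sequence $\delta=(\delta_r)_{r\ge1}$ in $[0,\infty]$. We write $\bar\delta_r=\min(\delta_r,1)$. The object of this paper is
\[
R_n(k,\delta)=\inf_L\sup_{P\in\cS(k,\delta)}r_n(L,P),\qquad
\cS(k,\delta)=\{P:\ T_r(P)\le\delta_r\text{ for all }r\ge1\}.
\]
We write $R_n^{\mathrm M}(k,\delta)$ when the supremum is restricted to the first-order Markov chains in $\cS(k,\delta)$.

\subsection*{Notation}
Logarithms are in base two. The letters $c,C$ denote positive absolute constants, which may change from line to line. We use the convention $0/0=0$. The Hellinger distance is given by $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use $D(p\|W)=\sum p\log(p/W)$ also when $W$ has total mass less than one. For every positive $W$ on $\cX^n$ of mass at most one, the Shannon code of $W$ satisfies
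\begin{equation}\label{eq.shannon}
r_n(L,P)\le\frac{D(P_n\|W)+1}{n}\qquad\text{for all }P.
\end{equation}

\section{Main Results}

Our first theorem is the lower bound.

\begin{theorem}\label{thm.lower}
For every $k\ge4$, every profile $\delta$ and every integer $1\le r\le\sqrt{n/k}$,
\[
R_n(k,\delta)\ge c\left(\frac kn+\min\Big\{\frac{kr^2}{n},\ \frac{\bar\delta_1\bar\delta_r}{\log^2(2r)}\Big\}\right).
\]
\end{theorem}

Theorem~\ref{thm.lower} is proved in Section~\ref{sec.lower}. It is nearly attained by a code that knows nothing about the spectrum.

\begin{theorem}\label{thm.upper}
For every $k\ge2$ and $n\ge1$ there is a prefix code $L$ on $\cX^n$ with the following property. For every source $P$, every $r\ge1$ and all $0<\epsilon\le\kappa\le1$ such that $T_r(P)\le\epsilon$ and $\min(T_1(P),1)\le\kappa$,
\[
r_n(L,P)\le C\Big(\frac{kr^2}{n}+\kappa\epsilon\Big)\log^2\frac{2r}{\epsilon}.
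\]
\end{theorem}

The choice $\kappa=1$ is always allowed. Theorem~\ref{thm.upper} is proved in Section~\ref{sec.upper}. The two theorems give the following corollaries, which are derived in Appendix~\ref{app.cor}.

\begin{corollary}\label{cor.main}
Let $k\ge4$, let $\delta$ be any profile, and put
$\Psi=\min_{r\ge1}\{kr^2/n+\bar\delta_1\delta_r\}$.
If $\Psi\le1$, then
\[
\frac{c\,\Psi}{\log^2(2n/k)}\le R_n(k,\delta)\le C\,\Psi\log^2(2n/k).
\]
\end{corollary}

\begin{corollary}\label{cor.power}
For $A>0$ and $\beta>1/2$ there is a constant $C'=C'(A,\beta)$ such that the following holds for $k\ge4$ and $n\ge C'k$. The minimax redundancy of the sources with $\sigma_i\le Ai^{-\beta}$ for all $i\ge2$ is within a factor $C'\log^2(2n/k)$ of
\[
(k/n)^{\frac{2\beta-1}{2\beta+3}}.
\]
\end{corollary}

The logarithms involve only the ratio $n/k$. So under any square summable power law the redundancy vanishes as soon as $n\gg k$, as it does for i.i.d.\ data, although the sources may have unbounded memory. The next theorem shows how much the Markov assumption saves.

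\begin{theorem}\label{thm.markov}
Let $k\ge2$, let $\delta$ be a profile with $\delta_k=0$, and put
$\Psi^{\mathrm M}=\min_{1\le r\le k}\{kr/n+\bar\delta_1\delta_r\}$.
If $\Psi^{\mathrm M}\le1$, then
\[
c\,\Psi^{\mathrm M}\le R_n^{\mathrm M}(k,\delta)\le C\,\Psi^{\mathrm M}\log(2/\Psi^{\mathrm M}).
\]
The lower bound holds already for the reversible chains in the class.
\end{theorem}

The condition $\delta_k=0$ is no restriction for Markov chains. Theorem~\ref{thm.markov} is proved in Section~\ref{sec.markov}. For a small constant target redundancy, it says that the sample size is $k$ times the number of singular values that must be removed before the tail becomes small. This number is of order $k$ for the random matrices of~\cite{tjw}, in agreement with the order $k^2$ found there.

The term $\bar\delta_1\delta_r$ may be unexpected. A quadratic expansion of the divergence suggests that discarding the tail costs $\delta_r^2$. However, the leading correlations can forbid a set of pairs (past, future) of product measure about $\bar\delta_1^2$. A perturbation of norm $\delta_r$ can put mass $\bar\delta_1\delta_r$ on that set, and the code must pay for all of it.

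Theorem~\ref{thm.upper} also covers hidden Markov processes with infinitely many states. If $X_t$ is the output of a memoryless channel driven by a stationary Markov process, then conditional expectation from future to past factors through the hidden transition operator. The $\sigma_i$ are therefore at most the singular values of that operator. For example, take Brownian motion on a closed connected $d$-dimensional Riemannian manifold, sampled at integer times. Weyl's law allows $\epsilon=k/n$ with $r=O(\log^{d/2}(2n/k))$. The redundancy is then $O(\frac kn\log^{d+2}\frac{2n}k)$ for $n\ge k$, uniformly over the channel.

We do not determine the exact powers of the logarithms, and our codes are not computationally efficient.

\section{Theorem \ref{thm.lower} Proof Roadmap}\label{sec.lower}

We use the standard bound of minimax redundancy by mutual information, with a prior under which each of many words may or may not be forbidden.

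\begin{lemma}\label{lem.forbid}
Let $P_\theta$, $\theta\in\{0,1\}^N$, be sources, and let $E_1,\dots,E_N$ be events determined by $X^n$. Suppose that $P_\theta(E_j)=0$ when $\theta_j=0$, and $P_\theta(E_j)\ge p$ when $\theta_j=1$. Then every uniquely decodable code has $\max_\theta r_n(L,P_\theta)\ge Np/(2n)$.
\end{lemma}
\begin{proof}
Let $\theta$ be uniform. Kraft's inequality gives $\max_\theta r_n(L,P_\theta)\ge I(\theta;X^n)/n$, as in \cite[Lemmas 1 and 2]{tjw}. The event $E_j$ has probability at least $p/2$, and on it $\theta_j=1$. Hence $H(\theta\mid X^n)\le\sum_jH(\theta_j\mid X^n)\le N(1-p/2)$.
\end{proof}

First take i.i.d.\ sources that give probability $\theta_j/k$ to each letter $j<k$, and let $E_j$ be the event that $j$ occurs. These sources are reversible chains with $T_1=0$. For $n\ge k$ we may take $p=1-1/e$, so that
\begin{equation}\label{eq.iid}
R_n(k,\delta)\ge R_n^{\mathrm M}(k,\delta)\ge ck/n .
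\end{equation}
This proves Theorem~\ref{thm.lower} when $r\le3$ or $\delta_r=0$. From now on let $r\ge4$ and $\delta_r>0$.

We need about $kr^2$ words that can be forbidden independently. We first forbid all of them with one bit of memory, which costs a single canonical correlation. We then allow some of them with small probability.

\subsection{Prior Construction}

Put
\[
s=\lfloor\log r\rfloor-2,\qquad \alpha=\frac1{2s+2},\qquad q=\frac{\bar\delta_1}2,\qquad m=\frac{\bar\delta_r}2,
\]
so that $0<m\le q\le1/2$. Call two letters $\ma,\mb$ \emph{markers}. Choose a set $\mathcal F$ of $2\lfloor k/2\rfloor-2\ge k/3$ other letters, called \emph{fillers}. Assign the bit $0$ to half of the fillers and the bit $1$ to the rest.

The \emph{label} of a filler word of length $2s+1$ consists of its middle letter and the bits of its other $2s$ letters. There are $N=4^s|\mathcal F|\ge kr^2/192$ labels. Given $\theta\in\{0,1\}^N$, let $\gamma(y)=m\theta_j$ if $y$ is a filler word of length $2s+1$ with label $j$. Let $\gamma(y)=0$ for filler words of other lengths.

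The source $P_\theta$ is generated as follows. Independently at each time, the position holds a marker with probability $\alpha$ and a uniform filler otherwise. Each time $t$ also carries an independent uniform variable $U_t\in[0,1]$. Suppose that $t$ holds a marker, that the previous marker is $z$, and that the filler word between them is $y$. Then $X_t=\mb$ if $U_t<K_y(z,\mb)$, and $X_t=\ma$ otherwise, where
\[
K_y(\ma,\mb)=q,\qquad K_y(\mb,\mb)=\gamma(y),\qquad K_y(z,\ma)=1-K_y(z,\mb).
\]
A marker with $U_t>1/2$ equals $\ma$ whatever precedes it. So this rule almost surely determines all the markers, and the resulting process is stationary. Each marker equals $\mb$ with probability at most $q$.

\begin{lemma}\label{lem.spectrum}
For every $\theta$ we have $P_\theta\in\cS(k,\delta)$.
\end{lemma}
\begin{proof}
Let the past end with a marker $z$ followed by a filler word $u$. Let the future begin with a filler word $v$ followed by a marker $z'$. The word $v$ is independent of the past. Given $(v,z')$, the rest of the future is also independent of the past. Writing $p(z'|v)$ for the conditional law of $z'$, we get
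\begin{equation}\label{eq.rho}
\rho=\frac{K_{uv}(z,z')}{p(z'|v)}
=\frac{K(\ma,z')}{p(z'|v)}+\frac{\one\{z=\mb\}\,\mathrm{sgn}(z')}{p(z'|v)}\big(\gamma(uv)-q\big).
\end{equation}
Here $\mathrm{sgn}(\mb)=1$, $\mathrm{sgn}(\ma)=-1$, and $K(\ma,\cdot)$ does not depend on the filler word.

Since $\Pr(z=\mb)\le q\le1/2$, we have $p(\mb|v)\ge q/2$ and $p(\ma|v)\ge1/2$. The factor multiplying $\gamma(uv)-q$ therefore has squared $L^2(P^-\otimes P^+)$ norm at most $q(2/q+2)\le3$. This factor has rank one, and so does the first term of \eqref{eq.rho}. As $|\gamma-q|\le q$ and $|\gamma|\le m$,
\[
T_1(P_\theta)\le\sqrt3\,q\le\delta_1,\qquad T_2(P_\theta)\le\sqrt3\,m\le\delta_r .
\]

Next split $\gamma(uv)$ according to $i=|u|\in\{0,\dots,2s+1\}$. For $i\le s$, the corresponding term depends on $u$ only through $i$ bits, so its rank is at most $2^i$. For $i>s$, it depends on $v$ only through $2s+1-i$ bits. Thus $\gamma(uv)$ has rank at most $2^{s+2}-2$, and $\rho$ has rank at most $2^{s+2}\le r$. It follows that $T_j(P_\theta)=0$ for $j\ge r$, while $T_j(P_\theta)\le\delta_r\le\delta_j$ for $2\le j\le r$.
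\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}

Let $E_j$ be the event that $X^n$ contains a word $\mb y\mb$ in which $y$ has label $j$. This has probability zero if $\theta_j=0$. Let $\theta_j=1$, and consider a window of length $3/\alpha$ inside $[n]$. Then $E_j$ occurs if the following three conditions hold:
\begin{enumerate}
\item The window has exactly three markers: one at a time $t_1$ in its first third, one at a time $t_2$ in its second third, and one at $t_3=t_2+2s+2$.
\item The word between $t_2$ and $t_3$ has label $j$.
\item $U_{t_1}>1/2$, $U_{t_2}<q$ and $U_{t_3}<m$.
\end{enumerate}
They hold with probability
\[
\alpha^{-2}\cdot\alpha^3(1-\alpha)^{3/\alpha-3}\cdot\frac1N\cdot\frac{qm}2\ \ge\ \frac{\alpha qm}{2e^3N},
\]
independently for disjoint windows. Since $n\ge kr^2\ge3/\alpha$, there are at least $n\alpha/6$ disjoint windows. Hence $P_\theta(E_j)\ge c\min\{1,n\alpha^2qm/N\}$. Lemmas~\ref{lem.forbid} and~\ref{lem.spectrum} give
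\[
R_n(k,\delta)\ge c\min\{N/n,\ \alpha^2qm\}.
\]
Together with \eqref{eq.iid}, this proves the theorem. \qed

\section{Theorem \ref{thm.upper} Proof}\label{sec.upper}

Fix $r$ and $0<\epsilon\le1$, and consider the sources with $T_r\le\epsilon$. As in other covering arguments~\cite{yb}, we divide them into finitely many cells and code with one representative $Q$ of each cell. The representative is itself a source, and no truncated model is ever run.

To compare $P$ with $Q$, we join the past of $Q$ to the future of $P$ through their first $r$ canonical functions, and move the junction one letter at a time. The cost of a move is controlled by finitely many quadratic forms in $2r$ variables. It does not grow with the length of the words on either side. The cells are defined by rounding these forms.

For a signed measure $\xi$ and a positive measure $\omega$, let $\chi(\xi\mid\omega)=\int(d\xi/d\omega)^2\,d\omega$, which is infinite unless $\xi\ll\omega$. This quantity does not increase when $\omega$ is enlarged, or when both measures are restricted to a coarser $\sigma$-field. By the Cauchy--Schwarz inequality,
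\begin{equation}\label{eq.subadd}
\chi(\xi_1+\xi_2\mid\omega_1+\omega_2)\le\chi(\xi_1\mid\omega_1)+\chi(\xi_2\mid\omega_2).
\end{equation}

\subsection{Signature Construction}

For each source $P$ with $T_r(P)\le\epsilon$, fix a decomposition \eqref{eq.schmidt}. For $i\le r$ define signed measures $\mu_i=\phi_iP^-$ on pasts and $\nu_i=\sigma_i\psi_iP^+$ on futures. Then
\begin{equation}\label{eq.err}
\xi:=P-\sum_{i\le r}\mu_i\otimes\nu_i\qquad\text{satisfies}\qquad\chi(\xi\mid P^-\otimes P^+)\le\epsilon^2 .
\end{equation}
For a set $A$ of pasts and a letter $x$, let $Ax$ be the set obtained by appending $x$, and put $\mu_i^x(A)=\mu_i(Ax)$. Let $[v]$ be the set of futures that begin with the word $v$. Define $f(u),g(v)\in\mathbb R^r$ by
\[
f_i(u)=\mu_i(\text{pasts that end with }u),\qquad g_i(v)=\nu_i([v]).
\]
Then $f_1(u)=g_1(u)=P(u)$. At the empty word both vectors equal $(1,0,\dots,0)$, by orthogonality. For every $l\ge0$,
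\begin{equation}\label{eq.g}
\sum_{v\in\cX^l}\frac{|g(v)|^2}{P(v)}\le\sum_{i\le r}\sigma_i^2\le r .
\end{equation}

Give each letter the weight
\[
w_x=\frac1k\Big(1+\Big\lfloor\frac kr\sum_{i\le r}\E\big[\phi_i^2\one\{X_0=x\}\big]\Big\rfloor\Big).
\]
These weights satisfy
\begin{equation}\label{eq.w}
\sum_xw_x\le2,\qquad rw_x\ge\sum_{i\le r}\E\big[\phi_i^2\one\{X_0=x\}\big]\ge P(x).
\end{equation}
For $a,b\in\mathbb R^r$ and $p,q\ge0$ define
\[
F_x(a,b;p,q)=\chi\Big(\sum_{i\le r}(a_i\mu_i^x-b_i\mu_i)\ \Big|\ p\mu_1^x+q\mu_1\Big).
\]
Let $p,q>0$. By \eqref{eq.subadd} and \eqref{eq.w}, $F_x(a,b;p,q)\le rw_x|a|^2/p+|b|^2/q$. Moreover $F_x$ is a quadratic form in $(a,b)$, and it is homogeneous of degree $-1$ in $(p,q)$. So we can write
\begin{equation}\label{eq.M}
F_x(a,b;p,q)=\zeta^{\top}M_{x,t}\,\zeta,\qquad \zeta=\big(a\sqrt{w_x/p},\ b/\sqrt q\big),\qquad t=\frac q{pw_x}.
\end{equation}
Here $M_{x,t}$ is a $2r\times2r$ positive semidefinite matrix of operator norm at most $r$, and it depends on $(p,q)$ only through $t$.

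Let $\eta$ be the largest power of two with $\eta\le\epsilon^2/(6r^2)$. Let $\mathcal T$ be the set of powers of two in $[\eta,1/\eta]$. The \emph{signature} of $P$ consists of the weights $(w_x)$, together with the entries of all $M_{x,t}$, for $x\in\cX$ and $t\in\mathcal T$, rounded down to multiples of $\eta$.

\begin{lemma}\label{lem.count}
The logarithm of the number of signatures is at most $Ckr^2\log^2(2r/\epsilon)$.
\end{lemma}
\begin{proof}
The $kw_x$ are positive integers with sum at most $2k$, which leaves at most $\binom{2k}k\le4^k$ choices. There are $4r^2k(2\log(1/\eta)+1)$ matrix entries, and each takes at most $2r/\eta+1$ rounded values. Finally, $1/\eta\le12r^2/\epsilon^2$.
\end{proof}

Stationarity enters through the next lemma. It says that a letter can be counted as part of the past or as part of the future with nearly the same result.

\begin{lemma}\label{lem.shift}
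For every $l\ge0$,
\[
\sum_{x\in\cX}\sum_{v\in\cX^l}F_x\big(g(v),g(xv);P(v),P(xv)\big)\le2\epsilon^2 .
\]
\end{lemma}
\begin{proof}
By stationarity, $P(Ax\times[v])=P(A\times[xv])$. Hence
\[
\sum_{i\le r}\big(g_i(v)\mu_i^x(A)-g_i(xv)\mu_i(A)\big)=\xi(A\times[xv])-\xi(Ax\times[v]).
\]
By \eqref{eq.subadd}, the $(x,v)$ term of the sum is at most
\[
\chi\big(\xi(\,\cdot\times[xv])\mid P(xv)\mu_1\big)+\chi\big(\xi(\,\cdot\,x\times[v])\mid P(v)\mu_1^x\big).
\]
The first terms add up to $\chi(\xi\mid P^-\otimes P^+)$ computed on the $\sigma$-field of the past and the first $l+1$ future letters. The second terms add up to the same quantity with $l$ future letters, because the last letter partitions the pasts. Each total is at most $\epsilon^2$ by \eqref{eq.err}.
\end{proof}

\subsection{Sources with the Same Signature}

Let $P$ and $Q$ have the same signature. We use superscripts to distinguish their objects. Fix a length $\ell$. For $0\le s\le\ell$ define two functions on $\cX^\ell$ by
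\[
H_s(uv)=\langle f^Q(u),g^P(v)\rangle,\qquad S_s(uv)=Q(u)P(v),\qquad |u|=s,\ |v|=\ell-s.
\]
Then $H_0=P_\ell$ and $H_\ell=Q_\ell$, and each $S_s$ is a probability distribution.

\begin{lemma}\label{lem.step}
For each $0\le s<\ell$ there are nonnegative functions $V_s,V_s'$ on $\cX^\ell$ such that
\[
\sum\frac{(H_{s+1}-H_s)^2}{V_s}\le3\epsilon^2,\qquad V_s\le S_{s+1}+2S_s+V_s',\qquad\sum V_s'\le\frac{\epsilon^2}2 .
\]
\end{lemma}
\begin{proof}
Write words as $uxv$ with $|u|=s$ and $x\in\cX$, and write $g=g^P$. If $P(v)=0$, then $g(v)=g(xv)=0$, and we put $V_s(uxv)=0$.

Otherwise we choose $p\ge P(v)$ and $q\ge P(xv)$, depending on $(x,v)$, with $q/(pw_x)\in\mathcal T$. Let $t_0=P(xv)/(P(v)w_x)$. If $t_0>1/\eta$, take $q=P(xv)$ and $p=\eta q/w_x$. If not, take $p=P(v)$ and $q=tpw_x$, where $t$ is the least element of $\mathcal T$ with $t\ge t_0$. In both cases
\[
p\le P(v)+\eta P(xv)/w_x,\qquad q\le2P(xv)+\eta w_xP(v).
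\]
Define
\[
V_s(uxv)=pQ(ux)+qQ(u),\qquad V_s'(uxv)=\eta\Big(\frac{Q(ux)P(xv)}{w_x}+w_xQ(u)P(v)\Big).
\]
The second claim is now immediate. The weights are common to $P$ and $Q$, so \eqref{eq.w} gives $\sum V_s'\le\eta(r+2)\le\epsilon^2/2$.

For the first claim, observe that $(H_{s+1}-H_s)(uxv)$ is the value of the signed measure $\sum_i\big(g_i(v)\mu_i^{Q,x}-g_i(xv)\mu_i^Q\big)$ on the pasts that end with $u$. Therefore
\begin{align*}
\sum_{u}\frac{(H_{s+1}-H_s)(uxv)^2}{V_s(uxv)}
&\le F_x^Q\big(g(v),g(xv);p,q\big)\\
&\le F_x^P\big(g(v),g(xv);p,q\big)+2r\eta\Big(\frac{w_x|g(v)|^2}p+\frac{|g(xv)|^2}q\Big).
\end{align*}
The last step uses \eqref{eq.M}. The entries of $M^Q_{x,t}-M^P_{x,t}$ are at most $\eta$ in absolute value, so its operator norm is at most $2r\eta$.

The right side does not decrease when $(p,q)$ is replaced by $(P(v),P(xv))$. Summing over $x$ and $v$, and using Lemma~\ref{lem.shift}, \eqref{eq.g} and \eqref{eq.w}, we obtain at most $2\epsilon^2+2r\eta\cdot3r\le3\epsilon^2$.
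\end{proof}

We now add up the moves. Let $\Gamma_\ell=\sum(P_\ell-Q_\ell)^2/(P_\ell+Q_\ell)$, and note that $h^2(P_\ell,Q_\ell)\le\Gamma_\ell$.

\begin{lemma}\label{lem.close}
Let $\epsilon\le\kappa\le1$ and $\min(T_1(P),1)\le\kappa$. If $P$ and $Q$ have the same signature, then $\Gamma_\ell\le100\,\ell\epsilon\kappa$ for all $\ell\le\kappa/\epsilon$.
\end{lemma}
\begin{proof}
The squared Hellinger distance is at most $2$, and at most the $\chi^2$ divergence. So \eqref{eq.chi} gives $h^2(P_s\otimes P_{\ell-s},P_\ell)\le2\kappa^2$. By the triangle inequality and data processing,
\[
h^2(S_s,P_\ell)\le2h^2(Q_s,P_s)+4\kappa^2\le2\Gamma_\ell+4\kappa^2 .
\]
Let $\varphi=(P_\ell-Q_\ell)/(P_\ell+Q_\ell)$. Then $|\varphi|\le1$ and $\sum\varphi^2P_\ell\le\Gamma_\ell$. From $S_s\le2P_\ell+2(\sqrt{S_s}-\sqrt{P_\ell})^2$ we get $\sum\varphi^2S_s\le6\Gamma_\ell+8\kappa^2$. Lemma~\ref{lem.step} then gives $\sum\varphi^2V_s\le25(\Gamma_\ell+\kappa^2)$. By the same lemma and the Cauchy--Schwarz inequality,
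\[
\Gamma_\ell=\sum_{s=0}^{\ell-1}\sum\varphi\,(H_s-H_{s+1})\le\ell\cdot\sqrt3\,\epsilon\cdot5\sqrt{\Gamma_\ell+\kappa^2}\le9\ell\epsilon\big(\sqrt{\Gamma_\ell}+\kappa\big).
\]
Hence $\Gamma_\ell\le81\ell^2\epsilon^2+18\ell\epsilon\kappa$, and the claim follows from $\ell\epsilon\le\kappa$.
\end{proof}

\subsection{Coding with a Representative}

Lemma~\ref{lem.close} does not bound $D(P_\ell\|Q_\ell)$, which may be infinite. We therefore let the code restart $Q$ on dyadic subintervals, using the recursion of partition tree weighting~\cite{ptw}. Let $J=\lfloor\log(\kappa/\epsilon)\rfloor$, $\ell=2^J$ and $\lambda=\kappa^2/2$. Define positive functions $W_j$ on $\cX^{2^j}$ by
\[
W_0(x)=(1-\lambda)Q(x)+\lambda\frac{w_x}2,\qquad
W_j(yy')=(1-\lambda)Q(yy')+\lambda W_{j-1}(y)W_{j-1}(y'),
\]
where $|y|=|y'|=2^{j-1}$. Each $W_j$ has mass at most one.

\begin{lemma}\label{lem.code}
Under the assumptions of Lemma~\ref{lem.close}, $D(P_\ell\|W_J)\le C\kappa^2\log^2(2r/\epsilon)$.
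\end{lemma}
\begin{proof}
Let $X^\ell\sim P_\ell$. Call a dyadic interval $I\subseteq[\ell]$ \emph{bad} if $P(X_I)>2Q(X_I)$, and \emph{good} otherwise. When $P>2Q$ we have $P\le6(P-Q)^2/(P+Q)$. So $I$ is bad with probability at most $6\Gamma_{|I|}$. By Lemma~\ref{lem.close}, the number $B$ of bad intervals satisfies
\begin{equation}\label{eq.B}
\E B\le600(J+1)\ell\epsilon\kappa\le600\,\kappa^2\log(2/\epsilon).
\end{equation}

First consider the event that $[\ell]$ is good, that is, the set $\mathcal G=\{P_\ell\le2Q_\ell\}$. We have
\[
\sum_{\mathcal G}P\ln\frac PQ\le\sum_{\mathcal G}\frac{(P-Q)^2}Q+\sum_{\mathcal G}(P-Q)\le3\Gamma_\ell\le300\kappa^2,
\]
because $P+Q\le3Q$ on $\mathcal G$ and $P>Q$ outside it. Since $W_J\ge(1-\lambda)Q$, this event contributes at most $C\kappa^2$ to the divergence.

Now suppose that $[\ell]$ is bad. Halve bad intervals repeatedly until every piece is good or has length one. This gives a partition $\mathcal I$ of $[\ell]$ with at most $B+1\le2B$ pieces. On a good piece, $(1-\lambda)Q(X_I)\ge P(X_I)/4$. For a single letter, $w_x/2\ge P(x)/(2r)$ by \eqref{eq.w}. Unrolling the recursion gives
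\[
W_J(X^\ell)\ge\lambda^B\prod_{I\in\mathcal I}\frac{P(X_I)}{4r}.
\]
For each dyadic $I$ let $\rho_I=P(X_I\mid X^{\min I-1})/P(X_I)$. The chain rule reads $P(X^\ell)=\prod_{I\in\mathcal I}\rho_IP(X_I)$. With $M=r/\epsilon^2$ we have $\log\rho_I\le\log M+\rho_I/M$, and so
\[
\log\frac{P(X^\ell)}{W_J(X^\ell)}\le B\log\frac{(4rM)^2}\lambda+\frac1M\sum_{I\text{ dyadic}}\rho_I .
\]
The right side is always nonnegative, so its expectation bounds the contribution of this event. By \eqref{eq.chi}, $\E\rho_I\le\|\rho\|_2^2\le r+\epsilon^2\le2r$. There are fewer than $2\ell$ dyadic intervals, so the last term has mean at most $4\ell\epsilon^2\le4\kappa^2$. The lemma follows from \eqref{eq.B} and $\lambda\ge\epsilon^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.upper}}

Let $m=\lceil n/\ell\rceil\le2n\epsilon/\kappa+1$. Let $W^{Q,\kappa}$ be the marginal of $W_J^{\otimes m}$ on the first $n$ letters. By data processing, the chain rule and \eqref{eq.chi},
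\[
D(P_n\|W^{Q,\kappa})\le m\Big(D(P_\ell\|W_J)+\log\big(1+T_1(P)^2\big)\Big).
\]
If $\kappa<1$ then $T_1(P)\le\kappa$. If $\kappa=1$ we use $1+T_1(P)^2\le2r$. In both cases the last logarithm is at most $2\kappa^2\log(2r)$, and Lemma~\ref{lem.code} gives
\begin{equation}\label{eq.one}
D(P_n\|W^{Q,\kappa})\le C(n\kappa\epsilon+1)\log^2(2r/\epsilon).
\end{equation}

Rounding $\epsilon$ and $\kappa$ up to powers of two preserves the hypotheses of the theorem, and increases its bound by at most a factor four. So we may assume that $\epsilon=2^{-i}$ and $\kappa=2^{-j}$ with $0\le j\le i$.

For each triple $(r,i,j)$, choose one source $Q$ for every signature that occurs, and average the $W^{Q,\kappa}$ uniformly. Mix these averages with the weights $1/\big(r(r+1)(i+1)^2(i+2)\big)$, which sum to one. The resulting $W$ depends only on $k$ and $n$. By Lemma~\ref{lem.count}, passing from $W^{Q,\kappa}$ to $W$ adds at most $Ckr^2\log^2(2r/\epsilon)$ to \eqref{eq.one}. The theorem now follows from \eqref{eq.shannon}. \qed

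\section{Theorem \ref{thm.markov} Proof}\label{sec.markov}

Write $\Psi=\Psi^{\mathrm M}$. Note that $k/n\le\Psi\le\min(1,k^2/n)$.

\subsection{Lower Bound}

If $k/n>\Psi/8$, use \eqref{eq.iid}. Otherwise let $r$ be the largest integer with $kr/n\le\Psi/2$. Then $4\le r\le k/2$ and $kr/n\ge\Psi/4$. The definition of $\Psi$ gives $\bar\delta_1\delta_r\ge\Psi/2$, and hence $\bar\delta_1\bar\delta_r\ge\Psi/2$ because $\Psi\le1$. Put $q=\bar\delta_1/2$ and $m=\bar\delta_r/2$.

Split the states into a single state $o$, a set $A$ of size $\lfloor r/2\rfloor-1$, and the remaining set $B$. Then $N=|A||B|\ge kr/10$. Let $p_o=1$, $p_a=q/|A|$ for $a\in A$, and $p_b=q/|B|$ for $b\in B$. For $\theta\in\{0,1\}^{A\times B}$, take the stationary random walk with the symmetric edge weights
\[
\omega_{ox}=p_x\quad(x\in\cX),\qquad \omega_{ab}=\frac mq\,\theta_{ab}\,p_ap_b\quad(a\in A,\ b\in B),
\]
all other weights being zero. The degrees satisfy $p_x\le d_x\le2p_x$. The $\sigma_i$ are the singular values of the matrix $\omega_{xy}/\sqrt{d_xd_y}$.

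Since $0\le\omega_{xy}\le p_xp_y$, comparison with the rank one matrix $p_xp_y/\sqrt{d_xd_y}$ gives
\[
T_1^2\le\sum_{x,y\ne o}p_xp_y=4q^2\le\delta_1^2 .
\]
The row and column of $o$ form a matrix of rank two, so $T_2^2\le2m^2\le\delta_r^2$. The total rank is at most $2+2|A|\le r$. Thus all these reversible chains lie in $\cS(k,\delta)$.

Let $E_{ab}$ be the event that $X^n$ contains the word $ab$. This is impossible if $\theta_{ab}=0$. If $\theta_{ab}=1$, then from any state the next three states are $o,a,b$ with probability at least $qm/(8N)$. So $E_{ab}$ has probability at least $c\min\{1,nqm/N\}$. Lemma~\ref{lem.forbid} gives the lower bound $c\min\{N/n,qm\}\ge c\Psi$.

\subsection{Upper Bound}

To avoid logarithms of $k$ and $r$, we bound Shtarkov's sum~\cite{shtarkov} by a dimension. The argument is the usual construction of a barycentric spanner~\cite{ak}.

\begin{lemma}\label{lem.dim}
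Suppose that a family of real functions on a finite set, each of $\ell_1$ norm at most one, spans a space of dimension $d$. Then $\sum_y\sup_f|f(y)|\le d$.
\end{lemma}
\begin{proof}
Choose $f_1,\dots,f_d$ in the closure of the family so as to maximize the absolute value of their determinant in the span. By Cramer's rule, every member is a combination of the $f_i$ with coefficients in $[-1,1]$. Hence $\sup_f|f|\le\sum_i|f_i|$.
\end{proof}

Let $r$ attain $\Psi$. Consider all real matrices $G$ of rank at most $r$, with rows indexed by $\cX$ and columns by $\cX\times\{0,1\}$, whose rows have $\ell_1$ norm one. The functions
\[
f_G(x^n,z_2,\dots,z_n)=\frac1k\prod_{t=2}^nG\big(x_{t-1},(x_t,z_t)\big)
\]
have $\ell_1$ norm one. Factor $G$ as a $k\times r$ matrix times an $r\times2k$ matrix. Then $f_G$ is a polynomial of degree at most $2n$ in $3kr$ variables, so the $f_G$ span a space of dimension at most $d=\binom{2n+3kr}{3kr}$. By Lemma~\ref{lem.dim},
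\[
W(x^n)=\frac1d\sum_z\sup_G|f_G(x^n,z)|
\]
has mass at most one.

Put $\epsilon=\max(\delta_r,k/n)$ and $\kappa=\max(\bar\delta_1,k/n)$. Since $\Psi\le1$ we have $\delta_r\le\bar\delta_1$. Thus $\epsilon\le\kappa\le1$ and $\kappa\epsilon\le\Psi$. Let $\eta=\epsilon/\kappa$.

Take a chain in the class, with kernel $K$ and marginal $\pi$. Let $\rho_r(x,y)$ be the sum of the first $r$ terms of \eqref{eq.schmidt}. Outside the support of $\pi$, set $\phi_1=\psi_1=1$ and the other canonical functions to zero. Let $\varrho=(1-\eta)\rho_r$ if $\kappa<1$, and $\varrho=\rho_r$ if $\kappa=1$. Put $\tilde\rho=|\varrho|+\eta$.

We claim that $\|\rho-\tilde\rho\|_2\le2\epsilon$ in $L^2(\pi\otimes\pi)$. Indeed $\|\rho-|\rho_r|\|_2\le\epsilon$ because $\rho\ge0$, and this settles the case $\kappa=1$. For $\kappa<1$, write $\rho-\tilde\rho=(1-\eta)(\rho-|\rho_r|)+\eta(\rho-1)$ and use $\|\rho-1\|_2\le\kappa$.

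Let $Z_x=\sum_y\pi(y)\tilde\rho(x,y)$ and $\tilde K(x,y)=\pi(y)\tilde\rho(x,y)/Z_x$. Using $\ln t\le t-1$ twice,
\[
\sum_yK(x,y)\ln\frac{K(x,y)}{\tilde K(x,y)}=\sum_y\pi(y)\,\rho\ln\frac\rho{\tilde\rho}+\ln Z_x\le\sum_y\pi(y)\frac{(\rho-\tilde\rho)^2}{\tilde\rho}.
\]
The average over $x\sim\pi$ is at most $4\epsilon^2/\eta=4\kappa\epsilon$.

Now define $G(x,(y,0))=\pi(y)\varrho(x,y)/Z_x$ and $G(x,(y,1))=\pi(y)\eta/Z_x$. The rows of $G$ have $\ell_1$ norm one. Its columns lie in the span of the $r$ vectors $(\phi_i(x)/Z_x)_x$. Hence $W(x^n)\ge\frac1{kd}\prod_{t=2}^n\tilde K(x_{t-1},x_t)$, and
\[
D(P_n\|W)\le\log k+3kr\log\Big(e\big(1+\tfrac n{kr}\big)\Big)+4n\kappa\epsilon\log e .
\]
The function $t\log(e(1+1/t))$ is increasing, and $kr/n\le\Psi$. So \eqref{eq.shannon} completes the proof. \qed

\appendix

\section{Existing Redundancy Upper Bounds}\label{app.existing}

The sources in Corollary~\ref{cor.power} have past--future mutual information $I\le\log(1+T_1^2)=O(1)$. Combine the approximation of \cite[Proposition 1]{sklv} with a universal code for Markov chains of order $\ell$. The redundancy is at most of order
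\[
\frac{I}{\ell}+\frac{k^{\ell+1}\log n}{n}.
\]
Optimizing over $\ell$ gives the order $\log k/\log n$. To guarantee redundancy $\varepsilon$, this bound needs $k^{\Omega(1/\varepsilon)}$ samples. Corollary~\ref{cor.power} shows that $k$ times a power of $1/\varepsilon$ is enough for these sources, and identifies the power.

\section{Proofs of Corollaries \ref{cor.main} and \ref{cor.power}}\label{app.cor}

\begin{proof}[Proof of Corollary~\ref{cor.main}]
Let $r$ attain $\Psi$. Since $\Psi\le1$, we have $r^2\le n/k$ and $\delta_r\le\bar\delta_1$. Apply Theorem~\ref{thm.upper} with $\epsilon=\max(\delta_r,k/n)$ and $\kappa=\max(\bar\delta_1,k/n)$. Then $\kappa\epsilon\le\Psi$ and $\log(2r/\epsilon)\le\frac32\log(2n/k)$, which gives the upper bound.

If $k/n>\Psi/2$, the lower bound is \eqref{eq.iid}. Otherwise let $r$ be the largest integer with $kr^2/n\le\Psi/2$. Then $kr^2/n\ge\Psi/8$ and $\bar\delta_1\delta_r\ge\Psi/2$. As $\Psi\le1$, also $\bar\delta_1\bar\delta_r\ge\Psi/2$. Now apply Theorem~\ref{thm.lower}.
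\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.power}]
The decay condition implies $T_r\le A_2r^{1/2-\beta}$ for all $r$. Conversely, $\sigma_i^2\le(2/i)\,T_{\lfloor i/2\rfloor}^2$ for $i\ge2$, so the decay condition follows from $T_r\le A_1r^{1/2-\beta}$ for all $r$. Here $A_1,A_2>0$ depend only on $A$ and $\beta$.

The class therefore lies between two profile classes. For both of them, the two terms of $\Psi$ balance when $r$ is of order $(n/k)^{2/(2\beta+3)}$. So $\Psi$ is of order $(k/n)^{(2\beta-1)/(2\beta+3)}$, and it is at most one when $n\ge C'k$. Corollary~\ref{cor.main} applies to both.
\end{proof}

\end{document}
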